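\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{cor}{section}

\title{Catalan Functions, Periodization and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque and Ichiba showed by Fourier analysis that the solution of the
Riccati system for their game on a directed cycle of $N$ players converges to
the solution for the infinite directed chain. We give a short proof by
elementary calculus. The first solution is the second one summed over residue
classes modulo $N$, and a scalar differential inequality controls these sums.
For a fixed horizon and fixed cost parameters, the error is exponentially small
in $N$.
\end{abstract}

\bigskip

{\bf Keywords:} Catalan functions, periodic Riccati system, periodization,
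directed chain games

\section{Introduction}

The Catalan numbers $C_n=\frac1{n+1}\binom{2n}{n}$ are determined by $C_0=1$
and the convolution identity $C_{n+1}=\sum_{k=0}^nC_kC_{n-k}$; see Stanley
\cite{Stanley}. A differential version of this identity governs the
linear-quadratic stochastic games on directed networks studied by Feng, Fouque
and Ichiba \cite{FFIa,FFIb}. Our subject is its approximation by a finite system
in which the convolution is cyclic.

Throughout, $\varepsilon>0$, $c\ge0$ and $T>0$ are fixed. Put $b_0=1$, $b_1=-1$
and $b_i=0$ for $i\ge2$. The {\it Catalan functions} $\varphi_i$,
$i\in\mathbb N_0$, solve the infinite Riccati system
\begin{equation}\label{eq:inf}
\dot\varphi_i=\sum_{j=0}^{i}\varphi_j\varphi_{i-j}-\varepsilon b_i
\quad\text{on }[0,T],\qquad \varphi_i(T)=c\,b_i .
\end{equation}
This system has exactly one solution. Indeed,
$\dot\varphi_0=\varphi_0^2-\varepsilon$, so that, backward in time, $\varphi_0$
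moves monotonically from $c$ towards $\sqrt\varepsilon$ and stays between these
values. For $i\ge1$ the $i$-th equation is linear in $\varphi_i$ once
$\varphi_0,\dots,\varphi_{i-1}$ are known. The name comes from the case
$\varepsilon=1$, where the differential equations have the stationary solution
$\varphi_0=1$, $\varphi_i=-2C_{i-1}/4^i$, $i\ge1$.

For $N\ge2$, the periodic Riccati system is
\begin{equation}\label{eq:per}
\dot\phi^N_i=\sum_{j=0}^{N-1}\phi^N_j\phi^N_{N+i-j}-\varepsilon b_i
\quad\text{on }[0,T],\qquad \phi^N_i(T)=c\,b_i,\qquad 0\le i<N,
\end{equation}
with the convention $\phi^N_{i+N}=\phi^N_i$ for $i\in\mathbb Z$. The superscript
on $\phi^N_i$ is a label. As a finite system with polynomial right-hand side,
\eqref{eq:per} has at most one solution. Existence on all of $[0,T]$ will come
out of our proof.

\medskip

The systems \eqref{eq:inf} and \eqref{eq:per} give the coefficients of the Nash
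equilibria on the infinite directed chain and on the directed cycle of length
$N$. Convergence of the latter to the former was conjectured in \cite{FFIa}, and
it is the content of Propositions 1--3 of Feng, Fouque and Ichiba \cite{FFI24}.
We reprove these propositions, with the same numbering, and add error bounds in
terms of the constants
\begin{equation}\label{eq:const}
\delta:=\frac{\varepsilon}{(c+2\varepsilon T)^2},\qquad R:=1+\delta>1,\qquad
M:=2\max(c,\sqrt\varepsilon)+\frac{\varepsilon}{c+2\varepsilon T}.
\end{equation}
These depend on $\varepsilon$, $c$ and $T$, but not on $N$.

\begin{prop}\label{prop:point}
For $N\ge2$, $0\le j<N$ and $t\in[0,T]$,
\[
0\le\varphi_j(t)-\phi^N_j(t)\le MR^{-N-j}.
\]
In particular, $\phi^N_j(t)\to\varphi_j(t)$ as $N\to\infty$ for each fixed $j$
and $t$.
\end{prop}

\begin{prop}\label{prop:prod}
For $N\ge2$ and $0\le i<N$ we have, on $[0,T]$,
\[
\Big|\sum_{j=0}^{N-1}\phi^N_j\phi^N_{N+i-j}-\sum_{j=0}^{i}\varphi_j\varphi_{i-j}\Big|
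\le M^2R^{-N},
\qquad
\Big|\sum_{j=i+1}^{N-1}\phi^N_j\phi^N_{N+i-j}\Big|\le M^2R^{-N}.
\]
In particular, both expressions tend to $0$ as $N\to\infty$.
\end{prop}

\begin{prop}\label{prop:unif}
For $N\ge2$,
\[
\sup_{0\le t\le T}\ \sum_{i=0}^{N-1}|\phi^N_i(t)-\varphi_i(t)|\le MR^{-N}.
\]
In particular,
$\max_{0\le i\le K}\sup_{0\le t\le T}|\phi^N_i(t)-\varphi_i(t)|\to0$ as
$N\to\infty$ for every $K\in\mathbb N_0$.
\end{prop}

All three are read off from the identity
\begin{equation}\label{eq:fold}
\phi^N_i=\varphi_i+\varphi_{i+N}+\varphi_{i+2N}+\cdots,\qquad 0\le i<N.
\end{equation}
It holds because summing over residue classes turns convolution into cyclic
convolution. The only estimate needed is one that makes the series converge, and
we get it from the signs of the $\varphi_i$.

The proof in \cite{FFI24} is the only earlier one known to us. It diagonalizes
\eqref{eq:per} by the discrete Fourier transform, solves a family of complex
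Riccati equations in closed form, and identifies the $\varphi_i$ with the
Fourier coefficients of that solution. It then passes to the limit in Riemann
sums and uses a Gronwall argument for uniformity. This route requires the closed
formula to have no poles and its Fourier series to be one-sided. Our proof of
Propositions \ref{prop:point}--\ref{prop:unif} needs none of these steps or
facts, and it uses no result of \cite{FFIa,FFIb,FFI24}.

The ingredients have precedents. In Fourier language, \eqref{eq:fold} is the
classical aliasing formula behind the error analysis of the trapezoidal rule
(see Trefethen and Weideman \cite{TW}); here we check it directly on the
equations. The sign pattern of the stationary solution appears in
\cite[Section 4]{FFIa}, where the numbers $-\varphi_i$, $i\ge1$, are the jump
rates of a Markov chain. In reversed time, the equations for these $-\varphi_i$
have the form of Smoluchowski's coagulation equation with constant kernel and a
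source. Positivity and bounds on truncated moments are standard tools in that
subject (see Ball and Carr \cite{BC}, and Kuehn and Throm \cite{KT} for
equations with a source). Spatial decay for other Riccati equations is studied
by Curtain and Sasane \cite{CS} through weighted convolution algebras, and by
Cirant and Redaelli \cite{CR} for shift-invariant closed-loop games.

\section{Periodization and Riccati equations}

We shall use the following rule twice. If $y$ is continuously differentiable and
$g$ is continuous on $[0,T]$, then
\begin{equation}\label{eq:rule}
\dot y\le g\,y\ \text{ on }[0,T]\quad\text{and}\quad y(T)\ge0
\qquad\Longrightarrow\qquad y\ge0\ \text{ on }[0,T].
\end{equation}
The reason is that $y(t)\exp\big(\int_t^Tg\big)$ is nonincreasing and is
nonnegative at $t=T$.

\begin{prop}\label{prop:decay}
On $[0,T]$ the Catalan functions satisfy $\varphi_i\le0$ for all $i\ge1$, and
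\begin{equation}\label{eq:decay}
\sum_{i=0}^\infty R^i|\varphi_i|\le M .
\end{equation}
\end{prop}

\begin{proof}
Let $i\ge1$ and suppose, by induction, that $\varphi_j\le0$ for $1\le j<i$.
Since $b_i\le0$,
\[
\dot\varphi_i=2\varphi_0\varphi_i+\sum_{j=1}^{i-1}\varphi_j\varphi_{i-j}
-\varepsilon b_i\ \ge\ 2\varphi_0\varphi_i,\qquad \varphi_i(T)\le0 .
\]
Rule \eqref{eq:rule} with $y=-\varphi_i$ gives $\varphi_i\le0$.

Now fix $n\ge1$ and consider the finite sum $s:=\sum_{i=0}^nR^i\varphi_i$.
Because $\sum_{i=0}^nR^ib_i=-\delta$, we have $s(T)=-c\delta$ and
\[
\dot s=\sum_{\substack{k,\ell\ge0\\ k+\ell\le n}}R^{k+\ell}\varphi_k\varphi_\ell
+\varepsilon\delta\ \le\ s^2+\varepsilon\delta .
\]
The inequality holds because the remaining terms of $s^2$ have
$k,\ell\le n<k+\ell$, hence $k,\ell\ge1$ and $\varphi_k\varphi_\ell\ge0$.

Put $h(t):=\delta\,(c+2\varepsilon(T-t))$. Then $\dot h=-2\varepsilon\delta$,
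and $h^2\le\varepsilon\delta$ by the choice of $\delta$. Therefore
\[
\dot s+\dot h\le s^2-\varepsilon\delta\le(s-h)(s+h),\qquad s(T)+h(T)=0,
\]
and \eqref{eq:rule} gives $s+h\ge0$. As
$0\le\varphi_0\le\max(c,\sqrt\varepsilon)$, it follows that
\[
\sum_{i=0}^nR^i|\varphi_i|=2\varphi_0-s\le2\varphi_0+h\le M .
\]
Letting $n\to\infty$ yields \eqref{eq:decay}.
\end{proof}

\begin{prop}\label{prop:fold}
For every $N\ge2$, the system \eqref{eq:per} has a unique solution on $[0,T]$,
and it is given by \eqref{eq:fold}.
\end{prop}

\begin{proof}
From now on, congruences are modulo $N$ and $k,\ell$ range over $\mathbb N_0$.
For $i\in\mathbb Z$ set $\psi_i:=\sum_{k\equiv i}\varphi_k$. By
\eqref{eq:decay} and \eqref{eq:inf}, we have $|\varphi_k|\le MR^{-k}$ and
$|\dot\varphi_k|\le M^2R^{-k}$ for $k\ge2$. These series may thus be multiplied,
rearranged and differentiated term by term. Let $0\le i<N$. Since $b_k=0$ for
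$k\ge N$, we get $\psi_i(T)=c\,b_i$ and
\begin{equation}\label{eq:conv}
\dot\psi_i+\varepsilon b_i=\sum_{k+\ell\equiv i}\varphi_k\varphi_\ell
=\sum_{j=0}^{N-1}\Big(\sum_{k\equiv j}\varphi_k\Big)
\Big(\sum_{\ell\equiv i-j}\varphi_\ell\Big)
=\sum_{j=0}^{N-1}\psi_j\psi_{N+i-j}.
\end{equation}
So $\psi$ solves \eqref{eq:per}, which has at most one solution.
\end{proof}

\subsection{Proof of Proposition \ref{prop:point}}

By \eqref{eq:fold} and Proposition \ref{prop:decay},
\begin{equation}\label{eq:error}
\varphi_j-\phi^N_j=\sum_{m\ge1}|\varphi_{j+mN}|,\qquad 0\le j<N .
\end{equation}
All indices on the right are at least $N+j$, so \eqref{eq:decay} bounds the sum
by $MR^{-N-j}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:prod}}

By \eqref{eq:conv}, the first expression to be estimated is the sum of
$\varphi_k\varphi_\ell$ over the pairs with $k+\ell\in\{i+N,i+2N,\dots\}$. The
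second is a sum over some of these pairs, because $k\equiv j$ with $i<j<N$
forces $k>i$. Both are therefore bounded in absolute value by
\[
\sum_{k+\ell\ge N}|\varphi_k\varphi_\ell|
\le R^{-N}\Big(\sum_{k\ge0}R^k|\varphi_k|\Big)^2\le M^2R^{-N},
\]
as claimed. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:unif}}

Summing \eqref{eq:error} over $j$ gives
$\sum_{j=0}^{N-1}|\phi^N_j-\varphi_j|=\sum_{k\ge N}|\varphi_k|\le MR^{-N}$ on
$[0,T]$. \hfill$\square$

\bigskip

The coefficients of the equilibrium strategies thus converge, and this is how
convergence of the Nash equilibria is concluded in \cite[Corollary 2.1]{FFI24}.
We add a version for the equilibrium processes themselves.

Let $\sigma>0$, and let $W^i$, $i\in\mathbb N_0$, be independent standard
Brownian motions. Let $\xi_i$ be i.i.d.\ square-integrable random variables,
independent of the $W^i$. In the games of \cite{FFIa}, player $i$ controls
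$\mathrm dX^i_t=\alpha^i_t\,\mathrm dt+\sigma\,\mathrm dW^i_t$, $X^i_0=\xi_i$,
at the cost
\[
\frac12\,\mathbb E\Big[\int_0^T\big((\alpha^i_t)^2
+\varepsilon(X^{i+1}_t-X^i_t)^2\big)\,\mathrm dt+c\,(X^{i+1}_T-X^i_T)^2\Big].
\]
The open-loop equilibria constructed in \cite[Sections 3 and 7]{FFIa}, for the
chain and for the cycle respectively, are
\begin{equation}\label{eq:nash}
\alpha^i_t=-\sum_{k=0}^\infty\varphi_k(t)X^{i+k}_t,\qquad
\alpha^{N,i}_t=-\sum_{j=0}^{N-1}\phi^N_j(t)X^{N,i+j}_t .
\end{equation}
On the cycle the players are $0,\dots,N-1$, with labels read modulo $N$. On the
chain the state equations are solved in the class
$\sup_{i,t}\|X^i_t\|<\infty$, where $\|\cdot\|$ is the norm of $L^2(\mathbb P)$.

\begin{cor}\label{cor:nash}
Let the two equilibria \eqref{eq:nash} be driven by the same $\xi_i$ and $W^i$,
and put $\beta:=(\mathbb E\,\xi_0^2+\sigma^2T)^{1/2}$. Then, for $N\ge2$ and
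$0\le i<N$,
\[
\Big\|\sup_{0\le t\le T}|X^{N,i}_t-X^i_t|\Big\|\le2\beta e^{MT}R^{\,i-N},\qquad
\sup_{0\le t\le T}\|\alpha^{N,i}_t-\alpha^i_t\|\le2M\beta e^{MT}R^{\,i-N}.
\]
Hence the state and the control of each fixed player converge as $N\to\infty$.
\end{cor}

\section{Appendix}

\subsection{Proof of Corollary \ref{cor:nash}}

Write $B^i_t:=\xi_i+\sigma W^i_t$, so that $\|B^i_t\|\le\beta$. By
\eqref{eq:decay}, the drift on the chain is a linear map of norm at most $M$
with respect to $\sup_i\|X^i_t\|$. Picard iteration therefore gives a unique
adapted solution in the stated class.

Extend $X^{N,i}$ and $\alpha^{N,i}$ periodically to all $i\in\mathbb N_0$, and
let $[i]\in\{0,\dots,N-1\}$ be the residue of $i$. By \eqref{eq:fold},
\[
\alpha^{N,i}_t=-\sum_{k=0}^\infty\varphi_k(t)X^{N,i+k}_t ,
\]
so the cycle obeys the same feedback rule as the chain. The function
$D(t):=\sup_{i\ge0}R^{-i}\|X^{N,i}_t-X^i_t\|$ is bounded and measurable, and
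\eqref{eq:decay} gives
\begin{equation}\label{eq:alpha}
\|\alpha^{N,i}_t-\alpha^i_t\|\le\sum_{k=0}^\infty|\varphi_k(t)|\,R^{i+k}D(t)
\le MR^iD(t).
\end{equation}
Subtracting the state equations, we also have
\begin{equation}\label{eq:state}
X^{N,i}_t-X^i_t=\big(B^{[i]}_t-B^i_t\big)
+\int_0^t(\alpha^{N,i}_u-\alpha^i_u)\,\mathrm du .
\end{equation}
The first term on the right vanishes for $i<N$ and has norm at most $2\beta$ for
$i\ge N$. Hence $D(t)\le2\beta R^{-N}+M\int_0^tD(u)\,\mathrm du$, and Gronwall's
inequality gives $D(t)\le2\beta R^{-N}e^{Mt}$. Together with \eqref{eq:alpha},
this proves the bound on the controls. For $i<N$, \eqref{eq:state} and
Minkowski's inequality then yield
\[
\Big\|\sup_{0\le t\le T}|X^{N,i}_t-X^i_t|\Big\|
\le\int_0^T2M\beta e^{Mu}R^{\,i-N}\,\mathrm du\le2\beta e^{MT}R^{\,i-N},
\]
which is the bound on the states. \hfill$\square$

\end{document}
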